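# Dual Active Learning from Human Feedback with an Unknown Preference Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models for large language models are usually fitted to pairwise preferences under the Bradley–Terry–Luce (BTL) model. If the true link between reward gaps and preference probabilities is not logistic, the fit is generally biased, and more data do not help. We ask what the dual active learning algorithm of Liu, Shi and Sun (2024), which selects conversations and teachers by $D$-optimal design, learns in that case. We find that teacher selection removes the bias. Suppose the available rationalities fill an interval wide enough for the pool of conversations. Then, for every symmetric log-concave noise distribution, the unmodified algorithm recovers the true reward up to scale. Its estimator is asymptotically normal, and its covariance is the $D$-optimal BTL covariance times a scalar of at most $1.59$. Consistency survives links that change adversarially between queries, provided each teacher's rationality is correct at a single accuracy level, $91.7\%$. We also show that the parametric rate fails for sufficiently flat links, give a one-line modification that restores it, and determine the sharp order of the bias caused by a finite or miscalibrated panel of teachers.

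## 1 Introduction

Reinforcement learning from human feedback (RLHF) learns a reward from comparisons that are expensive to collect and are supplied by teachers of unequal skill. Liu, Shi and Sun (2024) proposed choosing the comparison and the teacher together. Their dual active learning algorithm repeats three steps.

1. **Selection.** Find the conversation and teacher that most increase the determinant of the estimated Fisher information.
2. **Query.** Collect that teacher's preference.
3. **Estimation.** Refit the reward by maximum likelihood.

Both the first and the third step use the logistic link of the BTL model. People have no particular reason to follow that link, and a design optimized for a wrong model might be expected to make its bias worse. This paper asks: *what does the algorithm learn when the link is wrong?*

The question raises three difficulties. (i) The true parameter no longer maximizes the expected log-likelihood of a general design. (ii) The design depends on earlier estimates, so errors could reinforce themselves. (iii) The pool is finite, so the distributional conditions of single-index theory are unavailable.

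Our answer starts from one observation. The most informative teacher for a conversation is the one whose *predicted* accuracy on it is $91.7\%$. The algorithm therefore keeps probing a single point of the link, and a link that is wrong at a single point can be corrected by rescaling the reward. This identifies a fixed point. The main work is to prove that the algorithm reaches it from any start, and to find the rate.

### 1.1 Our Contribution

- **Conceptually**, we identify a second benefit of teacher selection. It was introduced to reduce variance, and it also removes the bias of a wrong link. Drawing teachers at random, or always asking the best one, does not.
- **Theoretically**, we prove a time-uniform confidence bound under adversarial log-concave links and a central limit theorem under a common unknown link. For a panel with spacing or calibration error $\eta$, we show that the limiting relative error is $O(\sqrt d\,\eta)$ for small $\eta$, and that this order is attained.
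- **Methodologically**, we show that widening the usual confidence regions by a factor $1.26$ makes them asymptotically valid for every log-concave link. Amplifying the residuals extends the guarantees to heavy-tailed links.

### 1.2 Related Literature

Three lines of work are closest to ours. Table 1 compares their limit theorems.

| Papers | Unknown link | Several features | No condition on the feature distribution |
|---|:-:|:-:|:-:|
| Freise et al. (2021); Liu et al. (2024) | | ✓ | ✓ |
| Shen and O'Quigley (1996); Ying and Wu (1997) | ✓ | | ✓ |
| Li and Duan (1989); Klein and Spady (1993) | ✓ | ✓ | |
| This paper | ✓ | ✓ | ✓ |

*Table 1. The last row relies on being able to choose teachers.*

**Teacher Selection and Adaptive Design.** Barnett et al. (2023) showed that a less rational teacher can be more informative. Freise, Gaffke and Schwabe (2021) proved consistency and asymptotic normality for the adaptive version of Wynn's (1970) algorithm. Liu et al. (2024) did so for joint conversation and teacher selection. All of these assume the correct link.

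**Unknown Links.** A misspecified regression recovers the right direction when the features satisfy a linearity condition (Li and Duan, 1989). Semiparametric estimators do so when there is a continuous feature (Klein and Spady, 1993). In RLHF, Zhang and Ying (2025) and Kallus (2025) design new procedures with policy guarantees under an unknown link. We instead obtain the reward direction and its limit law on a finite pool, from the ordinary BTL likelihood and without estimating the link.

**Stochastic Approximation.** The closest precedents are one-dimensional. Wu (1985), Shen and O'Quigley (1996) and Ying and Wu (1997) studied likelihood recursions that find a quantile of a dose–response curve even when the working model is wrong. Our results show that $D$-optimal teacher selection runs a multivariate recursion of this kind. The form of our variance factor is classical for Robbins–Monro schemes (Sacks, 1958). Our global argument combines the follow-the-leader analysis of Hazan, Agarwal and Kale (2007) with a condition resembling Ljung's (1977) positive-real condition. The key new step is that teacher selection enforces this condition for every log-concave link.

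### 1.3 Paper Organization

Section 2 introduces the preference models and Section 3 the algorithm. Section 4 states the results, Section 5 evaluates them for standard links, and Section 6 concludes. Proofs are in the Supplementary Materials.

## 2 Problem Setting

The reward of action $a$ in context $x$ is $\theta_*^\top\phi(x,a)$, with $\phi$ known and bounded and $\theta_*\in\Theta\subset\mathbb R^d$. A conversation $(x,a^{(0)},a^{(1)})$ is represented by $z=\phi(x,a^{(1)})-\phi(x,a^{(0)})$. The pool $\mathcal Z$ of conversations is finite, and a conversation may be queried repeatedly.

The rationalities available for $z$ form a compact set $\mathcal B(z)\subset(0,\infty)$, which may depend on the category of $z$. Its endpoints are $\underline\beta(z)$ and $\overline\beta(z)$. The panel has *mesh* $\eta$ if no gap in any $\log\mathcal B(z)$ is longer than $\eta$. It is *continuous* if each $\mathcal B(z)$ is an interval.

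At time $t$ the learner chooses $(z_t,\beta_t)$ and observes $y_t\in\{0,1\}$. Let $\mathcal F_{t-1}$ contain everything determined before $y_t$ is drawn, including $(z_t,\beta_t)$. Write $\mu(w)=(1+e^{-w})^{-1}$ and $\dot\mu=\mu(1-\mu)$. Let $u>0$ solve $u\tanh(u/2)=2$, so that
$$u\approx2.3994,\qquad p:=\mu(u)=\tfrac12+\tfrac1u\approx0.9168,\qquad q:=1-p .$$

A *link* is a continuous distribution function with $F(-v)=1-F(v)$. It is *calibrated* if $F(u)=p$, and *log-concave* if it has a log-concave density. We consider three nested models.

**Model A (Common Unknown Link).** For an unknown link $F$,
$$\mathbb P(y_t=1\mid\mathcal F_{t-1})=F(\beta_t\theta_*^\top z_t).$$
The case $F=\mu$ is the model of Liu et al. (2024). For $c>0$, the pairs $(F,\theta_*)$ and $(F(\cdot/c),c\theta_*)$ give the same data and the same optimal policy. We fix the scale by taking $F$ to be calibrated, which loses no generality.

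**Model B (Query-dependent Links).** The link at time $t$ is a calibrated, $\mathcal F_{t-1}$-measurable link $F_t$. It may depend on the teacher, the conversation and the history. Rationality $\beta$ now means only that the teacher is right with probability $p$ when the reward gap is $u/\beta$.

**Model C (Miscalibrated Teachers).** The response probability is $F_t(e^{\omega_t}\beta_t\theta_*^\top z_t)$, where $F_t$ is as in Model B, $\omega_t$ is $\mathcal F_{t-1}$-measurable, and $|\omega_t|\le\eta$.

## 3 Learning from Human Feedback

### 3.1 $D$-optimal Design

Under the logistic working model, the query $(z,\beta)$ has information $\beta^2\dot\mu(\beta\theta^\top z)zz^\top$. The function $\psi(w)=w^2\dot\mu(w)$ has logarithmic derivative $2/w-\tanh(w/2)$. It therefore increases on $(0,u)$ and decreases afterwards, a classical fact in logistic design (Ford, Torsney and Wu, 1992). In a continuous panel the most informative teacher is thus
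$$\beta^\circ(z,\theta)=\min\Big\{\overline\beta(z),\ \max\Big\{\underline\beta(z),\ \frac{u}{|\theta^\top z|}\Big\}\Big\},\tag{1}$$
with $u/0=\infty$.

When (1) is not clipped at $\theta_*$, the information from $z$ is $A(z)=\psi(u)\bar z\bar z^\top$, where $\bar z=z/\theta_*^\top z$. Let $M_*$ maximize the determinant over the convex hull of $\{A(z):z\in\mathcal Z\}$. This is the $D$-optimal information matrix of the BTL model.

### 3.2 Dual Active Reward Learning

Put $g_t=\beta_tz_t$ and $b(w)=\log(1+e^w)$, and define
$$H_t(\theta)=\sum_{s\le t}\dot\mu(g_s^\top\theta)g_sg_s^\top,\qquad \ell_t(\theta)=b(g_t^\top\theta)-\tilde y_t\,g_t^\top\theta,\qquad L_t=\sum_{s\le t}\ell_s .$$

> **Algorithm 1. Dual active reward learning with gain $\tau\ge1$.**
>
> Make $t_0$ fixed initial queries, set $\tilde y_s=y_s$ for them, and let $\hat\theta_{t_0}=\arg\min_\Theta L_{t_0}$. For $t>t_0$:
>
> 1. Choose $z_t\in\mathcal Z$ and $\beta_t\in\mathcal B(z_t)$ to maximize $\det[H_{t-1}(\hat\theta_{t-1})+\beta^2\dot\mu(\beta\hat\theta_{t-1}^\top z)zz^\top]$.
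> 2. Observe $y_t$, and set $\tilde y_t=y_t+(\tau-1)\{y_t-\mu(g_t^\top\hat\theta_{t-1})\}$.
> 3. Set $\hat\theta_t=\arg\min_\Theta L_t$.

**With $\tau=1$ this is the algorithm of Liu et al. (2024), unchanged.** Larger gains will be needed only for links that are not log-concave.

By the matrix determinant lemma, step 1 maximizes the score
$$\beta^2\dot\mu(\beta\hat\theta_{t-1}^\top z)\;z^\top H_{t-1}(\hat\theta_{t-1})^{-1}z .\tag{2}$$
In a continuous panel it follows that $\beta_t=\beta^\circ(z_t,\hat\theta_{t-1})$.

### 3.3 Pessimistic Policy Learning

For a policy $\pi$ and a known context distribution, let $\bar\phi(\pi)=\mathbb E\,\phi(x,\pi(x))$ and $J(\pi)=\theta_*^\top\bar\phi(\pi)$. Let $\pi^*$ maximize $J$. Following Zhu, Jordan and Jiao (2023), let $\hat\pi_T$ maximize
$$\hat J_T(\pi)=\hat\theta_T^\top\bar\phi(\pi)-r_T\|\bar\phi(\pi)\|_{H_T(\hat\theta_T)^{-1}},$$
where $\|z\|_M^2=z^\top Mz$ and $r_T$ is given in Theorem 2.

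## 4 Theoretical Analysis

The results are organized as follows.

- Theorem 1 shows that a wrong link causes inconsistency when teachers are not selected.
- Theorem 2 shows that teacher selection restores consistency, however the conversations are chosen.
- Theorem 3 gives the limit law under dual selection.
- Theorem 4 treats finite and miscalibrated panels.

**Theorem 1.** *Consider Model A with the probit link and $\mathcal Z=\{(1,0),(0,1)\}$. Choose conversations by any rule that uses both infinitely often. After each choice, draw the teacher independently from a fixed distribution with compact support in $(0,\infty)$. For almost every $\theta_*\in(0,\infty)^2$, the logistic maximum likelihood estimator over a sufficiently large box converges almost surely to a vector that is not proportional to $\theta_*$.*

This includes always asking the most rational teacher. The limiting reward misorders some pair of feature vectors, so the greedy policy has constant sub-optimality on a context offering that pair.

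For the positive results we impose two conditions.

**Assumption 1.** $\Theta$ is compact and convex, $\theta_*$ is in its interior, and $z_1,\dots,z_{t_0}$ span $\mathbb R^d$.

**Assumption 2.** For every $z\in\mathcal Z$, $\ \underline\beta(z)|\theta_*^\top z|<u<\overline\beta(z)|\theta_*^\top z|$.

Assumption 2 says that every conversation has teachers on both sides of the $91.7\%$ level. It is a real restriction, and Remark 1 gives a way around it.

Let $R=\max_{z\in\mathcal Z,\theta\in\Theta}\overline\beta(z)|\theta^\top z|$, and define
$$B(v,w)=b(v)-b(w)-\mu(w)(v-w),\qquad D_F(v,w)=\tau\{F(v)-\mu(w)\}(v-w)-B(v,w).$$

**Definition 1.** For $\alpha>0$, a calibrated link $F$ is *$\alpha$-admissible* if $D_F(v,u)\ge\alpha(v-u)^2$ for all $|v|\le R$.

For $\tau=1$, $D_F(v,u)$ is the expected log-loss saved by forecasting $\mu(v)$ instead of $p$ when the truth is $F(v)$. So the logistic forecast need not be correct. It only has to beat the constant forecast $p$. Write $\kappa=F'(u)/\dot\mu(u)$ for the relative slope of the link at $u$.

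**Lemma 1.** *(a) For every $R\ge u$ there is $\alpha(R)>0$ such that all calibrated log-concave links are $\alpha(R)$-admissible for all $\tau\ge1$. They satisfy*
$$\kappa\ge\frac{\log(1/(2q))}{up}\approx0.815,$$
*with equality for the Laplace link.*

*(b) Every calibrated link with $F'(u)>0$ is $1$-admissible for all sufficiently large $\tau$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold with a continuous panel, and consider Model B with $\alpha$-admissible links. In Algorithm 1, allow $z_t$ to be chosen by any rule based on the past, with $\beta_t=\beta^\circ(z_t,\hat\theta_{t-1})$. With probability at least $1-\delta$, for all $T\ge t_0$,*
$$\|\hat\theta_T-\theta_*\|_{H_T(\hat\theta_T)}\le r_T:=\tau\sqrt{C_1\Big[d\log\Big(e+\frac{C_2T}{d}\Big)+\log\frac1\delta\Big]}.$$
*Here $C_1$ depends only on $R$, $\alpha$ and $t_0/d$, and $C_2$ only on the pool, the panel and the initial queries. If $z_t$ is chosen by step 1, then $\|\hat\theta_T-\theta_*\|=O(\sqrt{\log T/T})$ almost surely.*

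This bound has the form that Liu et al. (2024, Lemma 1) give for the exact BTL model. By Lemma 1(a), it holds for their algorithm even if an adversary picks a new calibrated log-concave link for every query. The policy guarantee carries over as well.

**Corollary 1.** *Under the conditions of Theorem 2, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$J(\pi^*)-J(\hat\pi_T)\le2r_T\|\bar\phi(\pi^*)\|_{H_T(\hat\theta_T)^{-1}}=O(r_T/\sqrt T)\qquad\text{for all }T\ge t_0 .$$

**Remark 1 (Near ties).** The confidence bound uses Assumption 2 only at steps where (1) is clipped. It therefore holds without that assumption for a learner who queries only conversations with $u/|\hat\theta_{t-1}^\top z|\in\mathcal B(z)$.

**Remark 2 (Heavy tails).** Given a budget $T$, take $\tau=\log T$. Lemma 1(b), Theorem 2 and Lemma S2 give error $O_p(\log^{3/2}T/\sqrt T)$ in Model A for every link with $F'(u)>0$, with no further tuning.

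**Theorem 3.** *Let Assumptions 1 and 2 hold with a continuous panel. Run Algorithm 1 in Model A, and suppose $F'$ exists and is Lipschitz near $u$.*

*(a) If $F$ is $\alpha$-admissible for some $\alpha>0$, then $\tau\kappa>1/2$, $\ H_T(\hat\theta_T)/T\to M_*$ almost surely, and*
$$\sqrt T(\hat\theta_T-\theta_*)\xrightarrow{d}N\Big(0,\ \frac{\tau^2}{2\tau\kappa-1}M_*^{-1}\Big).$$
*In particular, for $\tau=1$ and every log-concave link, the limit is $N(0,cM_*^{-1})$ with $c=1/(2\kappa-1)<1.587$.*

*(b) If $\tau\kappa<1/2$ and $F(R)<1$, then the event $\|\hat\theta_T-\theta_*\|=O(\sqrt{\log T/T})$ has probability zero.*

The two selections thus have distinct roles. Teacher selection removes the bias, and conversation selection gives the covariance its $D$-optimal shape. The entire unknown link enters the limit through one scalar. Since $1.587<1.26^2$, a Wald region computed under the BTL model and widened by $1.26$ is asymptotically valid for the calibrated $\theta_*$ under every log-concave link.

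A continuous panel is an idealization. The last theorem measures the cost of dropping it.

**Theorem 4.** *(a) Let Assumptions 1 and 2 hold. Run Algorithm 1 with $\tau=1$ in Model C, with log-concave links and a panel of mesh $\eta$. There is an absolute constant $C_0$ such that, for $\eta\le\eta_0$,*
$$\limsup_{T\to\infty}\ \max_{z\in\mathcal Z}\Big|\frac{\hat\theta_T^\top z}{\theta_*^\top z}-1\Big|\le C_0\sqrt d\,\eta\qquad\text{almost surely}.$$
*The threshold $\eta_0>0$ depends only on $\mathcal Z$, $\Theta$, $\theta_*$, the panel's endpoints and the initial queries.*

*(b) For each $d\ge2$ there is an instance where, for all small $\eta$, a suitable miscalibration makes the left side at least $\sqrt{d-1}\,\eta/4$.*

*(c) For each $0<\eta\le1/2$ there are two instances of Model B with $d=2$ and log-concave links that have the following properties. They share a pool and a panel of mesh $\eta$, satisfy Assumption 2, and give identical response probabilities for every query. Their values of $\theta_{*2}/\theta_{*1}$ differ by a factor $e^{\eta/4}$.*

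By (c), no algorithm can avoid an error of order $\eta$, even when all teachers are exactly calibrated.

## 5 Examples

How much would it help to know the link? Under a known $F$, a query with $v=\beta\theta_*^\top z$ has information $I_F(v)\bar z\bar z^\top$, where
$$I_F(v)=\frac{v^2F'(v)^2}{F(v)\{1-F(v)\}}.$$
With $I_F^*=\sup_vI_F(v)$, no design has a larger information determinant than that of $\{I_F^*/\psi(u)\}M_*$. Relative to this benchmark, the unmodified algorithm has $D$-efficiency $(2\kappa-1)\psi(u)/I_F^*$. Table 2 evaluates these formulas.

| Link | $\kappa$ | Variance factor | $I_F^*$ | $D$-efficiency |
|---|:-:|:-:|:-:|:-:|
| Logistic | 1 | 1 | 0.439 | 1 |
| Probit | 1.158 | 0.760 | 0.608 | 0.95 |
| Laplace | 0.815 | 1.586 | 0.292 | 0.95 |

*Table 2. The algorithm with $\tau=1$ under three links.*

The worst log-concave link for the algorithm is the Laplace link, where even the known-link benchmark has variance factor $1.504$. The algorithm's worst case over the class is therefore within $6\%$ of the benchmark's worst case.

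The Cauchy link has $\kappa\approx0.434$. By Theorem 3(b), the unmodified algorithm loses the parametric rate there. By Lemma 1(b) and Theorem 3(a), a sufficiently large fixed gain restores it.

## 6 Conclusion

With a rich panel of teachers, dual active learning does not need the BTL model to be true. It needs each teacher's rationality to be right at one accuracy level, and the link not to be too flat. This suggests calibrating teachers by the reward gap at which they reach $91.7\%$ accuracy, in place of a logistic fit to all their answers.

Two questions remain open. We do not know whether the unmodified algorithm is consistent, at a slower rate, for every strictly increasing link. We have also assumed a linear reward shared by all teachers, and have not treated nonlinear rewards or differences in taste.

---

# Supplementary Materials

Section S.1 contains the proofs, and Section S.2 states the standard results they use. We write
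$$\Delta_t=\hat\theta_t-\theta_*,\qquad v_t=g_t^\top\theta_*,\qquad w_t=g_t^\top\hat\theta_{t-1},\qquad \varepsilon_t=y_t-\mathbb E(y_t\mid\mathcal F_{t-1}).$$
Let $G_t=\sum_{s\le t}g_sg_s^\top$ and $\sigma=\dot\mu(R)$. On $\Theta$ we have $\sigma G_t\preceq\nabla^2L_t=H_t\preceq G_t/4$. The positive constants $c,C$ may change from line to line.

## S.1 Proofs

### S.1.1 Proof of Theorem 1

Let $\nu$ be the teacher distribution, supported in $[\beta_-,\beta_+]$. The likelihood separates over the two coordinates, and the successive pairs $(\beta,y)$ collected on each conversation are i.i.d. By the strong law and monotonicity of the score, coordinate $i$ converges to $h(\theta_{*i})$, where $h(s)>0$ is the unique solution of
$$\int\beta\,\mu(-\beta h)\,d\nu=\int\beta\,F(-\beta s)\,d\nu .$$

The implicit function theorem shows that $h$ is real analytic on $(0,\infty)$. The equation gives $\mu(-\beta_+h)\le F(-\beta_-s)$, so the Gaussian tail forces $h(s)/s\to\infty$. Hence $h(s)/s$ is analytic and nonconstant, and its level sets are countable. By Fubini's theorem, $h(\theta_{*1})/\theta_{*1}\ne h(\theta_{*2})/\theta_{*2}$ for almost every $\theta_*$. ∎

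### S.1.2 Proof of Lemma 1

(a) Since $\{F(v)-p\}(v-u)\ge0$, it suffices to take $\tau=1$. Then
$$D_F(v,u)=(v-u)\{F(v)-\bar\mu(v)\},$$
where $\bar\mu(v)$ is the average of $\mu$ between $u$ and $v$.

Put $\lambda=u^{-1}\log(1/(2q))\approx0.747$. The function $\log(1-F)$ is concave by Lemma S4, and it equals $\log(1/2)$ at $0$ and $\log q$ at $u$. Comparing it with its chord gives
$$1-F(v)\le qe^{-\lambda(v-u)}\quad(v\ge u),\qquad 1-F(v)\ge qe^{-\lambda(v-u)}\quad(0\le v\le u).\tag{S1}$$
In particular $F'(u)\ge\lambda q$, so $\kappa\ge\lambda/p$. The Laplace link gives equality.

Since $e^s\{1-\mu(s)\}=\mu(s)$ is increasing, we also have $1-\mu(s)\ge qe^{-(s-u)}$ for $s\ge u$, and the reverse inequality for $s\le u$. We consider four ranges.

*Case 1: $v=u+h$ with $0<h\le R$.* Jensen's inequality gives $1-\bar\mu(v)\ge qe^{-h/2}$. By (S1),
$$D_F(v,u)\ge hq(e^{-h/2}-e^{-\lambda h})\ge q(\lambda-\tfrac12)e^{-\lambda R}h^2 .$$

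*Case 2: $v=u-h$ with $0<h\le u$.* Using $\sinh(s)/s\le e^{s^2/6}$ and $h<2.4$,
$$1-\bar\mu(v)\le q\,\frac{e^h-1}{h}\le qe^{h/2+h^2/24}\le qe^{0.6h}.$$
By (S1), $D_F(v,u)\ge hq(e^{\lambda h}-e^{0.6h})\ge q(\lambda-0.6)h^2$.

*Case 3: $-u\le v\le0$.* The link is convex on $(-\infty,0]$, so $F(v)\le\frac12-|v|/u^2$. The function $\bar\mu$ is strictly increasing and $\bar\mu(-u)=\frac12$. Therefore
$$\bar\mu(v)-F(v)\ge\{\bar\mu(v)-\tfrac12\}+|v|/u^2>0 .$$

*Case 4: $v=-u-h$ with $0\le h\le R$.* Since $\int_{-u}^u\mu=u$, we have $\bar\mu(v)\ge u/(2u+h)\ge\frac12e^{-h/(2u)}$. By (S1) and symmetry,
$$\bar\mu(v)-F(v)\ge\tfrac12e^{-h/(2u)}-qe^{-\lambda h}>0 .$$

In Cases 3 and 4 the lower bounds are continuous, positive and independent of $F$. They have positive minima on these compact ranges, which completes the proof of (a).

(b) Monotonicity and $F'(u)>0$ give $|F(v)-p|\ge c|v-u|$ on $[-R,R]$. Also $B(v,u)\le(v-u)^2/8$. Hence $D_F(v,u)\ge(\tau c-\frac18)(v-u)^2$. ∎

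### S.1.3 Proof of Theorem 2

Admissibility concerns only the predicted logit $u$. The next lemma extends it to every query made with teacher rule (1).

**Lemma S1.** *Let Assumption 2 hold and let $F$ be $\alpha$-admissible. For $z\in\mathcal Z$ and $\theta\in\Theta$, put $\beta=\beta^\circ(z,\theta)$, $v=\beta\theta_*^\top z$ and $w=\beta\theta^\top z$. Then*
$$D_F(v,w)\ge\alpha'(v-w)^2,\qquad \alpha'=\tfrac12\min(\alpha,\sigma/2).$$

*Proof.* If (1) is not clipped, then $|w|=u$. If it is clipped at $\overline\beta(z)$, then $|w|\le u\le|v|$. If it is clipped at $\underline\beta(z)$, then $|v|\le u\le|w|$. Since $D_F(-v,-w)=D_F(v,w)$, in each case we may assume that $u$ lies between $v$ and $w$.

We use the identities
$$B(v,w)=B(v,u)+B(u,w)+\{p-\mu(w)\}(v-u),\qquad B(u,w)+B(w,u)=\{p-\mu(w)\}(u-w).$$
They give
$$D_F(v,w)=D_F(v,u)+B(w,u)+\tau\{F(v)-p\}(u-w)+(\tau-1)\{p-\mu(w)\}(v-w).$$
The last two terms are nonnegative because $u$ lies between $v$ and $w$. The first two sum to at least $\alpha(v-u)^2+\frac\sigma2(w-u)^2\ge\alpha'(v-w)^2$. ∎

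**Lemma S2.** *Under Assumption 1, Algorithm 1 satisfies $\lambda_{\min}(G_T)\ge cT$ for all $T\ge t_0$ on every sample path. The constant depends only on $\mathcal Z$, $\Theta$, the panel's endpoints and the initial queries.*

*Proof.* The score (2) is within constant factors of $\|z\|^2_{G_{t-1}^{-1}}$. Since the pool spans $\mathbb R^d$,
$$\|z_t\|^2_{G_{t-1}^{-1}}\ge c\max_z\|z\|^2_{G_{t-1}^{-1}}\ge c/\lambda_{\min}(G_{t-1}).$$
If $z_t$ has already been used $N\ge1$ times, then $G_{t-1}\succeq cNz_tz_t^\top$, so the left side is at most $C/N$. Thus $N\le C\lambda_{\min}(G_{t-1})$.

Applying this at the last use of each conversation gives $T-t_0\le|\mathcal Z|\{1+C\lambda_{\min}(G_T)\}$. Together with $G_T\succeq G_{t_0}\succ0$, this proves the claim. ∎

We now prove the theorem. Let $V_t=L_t(\theta_*)-L_t(\hat\theta_t)$. Strong convexity and optimality of $\hat\theta_t$ on $\Theta$ give
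$$V_t\ge\tfrac\sigma2\|\Delta_t\|_{G_t}^2\ge2\sigma\|\Delta_t\|^2_{H_t(\hat\theta_t)}.\tag{S2}$$
Substituting the definition of $\tilde y_t$ gives
$$V_t-V_{t-1}=-D_{F_t}(v_t,w_t)+\tau\varepsilon_t(w_t-v_t)+\{L_t(\hat\theta_{t-1})-L_t(\hat\theta_t)\}.\tag{S3}$$

*The last term.* We have $\nabla\ell_t(\hat\theta_{t-1})=-\tau\{y_t-\mu(w_t)\}g_t$. Since $\hat\theta_{t-1}$ minimizes $L_{t-1}$ and $\ell_t$ is convex,
$$\tfrac\sigma2\|\hat\theta_t-\hat\theta_{t-1}\|_{G_t}^2\le L_t(\hat\theta_{t-1})-L_t(\hat\theta_t)\le\ell_t(\hat\theta_{t-1})-\ell_t(\hat\theta_t)\le\tau\|g_t\|_{G_t^{-1}}\|\hat\theta_t-\hat\theta_{t-1}\|_{G_t}.\tag{S4}$$
So this term is at most $(2\tau^2/\sigma)\|g_t\|^2_{G_t^{-1}}$. Moreover,
$$\|g_t\|^2_{G_t^{-1}}=1-\frac{\det G_{t-1}}{\det G_t}\le\log\frac{\det G_t}{\det G_{t-1}}.$$
By the arithmetic–geometric mean inequality, these logarithms sum over $t_0<t\le T$ to at most $d\log(1+C_2T/d)$, where $C_2=\max_z\overline\beta(z)^2\|z\|^2_{G_{t_0}^{-1}}$.

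*The middle term.* For any fixed $a>0$, Lemma S5 gives, with probability at least $1-\delta$ and for all $T$,
$$\sum_{t_0<t\le T}\tau\varepsilon_t(w_t-v_t)\le a\sum_{t_0<t\le T}(v_t-w_t)^2+\frac{\tau^2}{8a}\log\frac1\delta .\tag{S5}$$

*Conclusion.* Take $a=\alpha'$. By Lemma S1, the first term of (S3) absorbs the quadratic sum in (S5). Since $V_{t_0}\le2Rt_0$,
$$V_T\le2Rt_0+\frac{2\tau^2d}{\sigma}\log\Big(1+\frac{C_2T}{d}\Big)+\frac{\tau^2}{8\alpha'}\log\frac1\delta .$$
With (S2), this proves the confidence bound. Letting $\delta\downarrow0$ shows that $V_T=O(\log T)$ almost surely, and Lemma S2 gives the stated rate. ∎

### S.1.4 Proof of Corollary 1

On the event of Theorem 2, every policy satisfies
$$0\le J(\pi)-\hat J_T(\pi)\le2r_T\|\bar\phi(\pi)\|_{H_T(\hat\theta_T)^{-1}}.$$
Hence $J(\hat\pi_T)\ge\hat J_T(\hat\pi_T)\ge\hat J_T(\pi^*)$, which gives the inequality. Lemma S2 gives its order. ∎

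### S.1.5 Proof of Theorem 3

We first show that the design approaches $M_*$. This step is deterministic and follows the usual analysis of the Frank–Wolfe method with an inexact oracle. Let $A_t=A(z_t)$ and $\bar M_t=t^{-1}\sum_{s\le t}A_s$.

**Lemma S3.** *Let Assumptions 1 and 2 hold with a panel of mesh $\eta\in[0,1/2]$, and put*
$$\rho_t=\eta+\|\Delta_t\|+\frac1t\Big(1+\sum_{s=t_0}^{t-1}\|\Delta_s\|\Big).$$
*For $t\ge t_0$ and every $\theta$ on the segment from $\theta_*$ to $\hat\theta_t$,*
$$\|H_t(\theta)/t-\bar M_t\|\le C\rho_t,\qquad\|\bar M_t-M_*\|^2\le\frac Ct\sum_{s=t_0}^t\rho_s ,$$
*where $C$ does not depend on $\eta$.*

*Proof.* By unimodality of $\psi$, the best available teacher for $z$ at time $s$ is within a factor $e^\eta$ of $\beta^\circ(z,\hat\theta_{s-1})$. The map $\beta^\circ(z,\cdot)$ is Lipschitz and equals $u/|\theta_*^\top z|$ at $\theta_*$. Hence, for $s>t_0$,
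$$\|\dot\mu(g_s^\top\theta)g_sg_s^\top-A_s\|\le C(\eta+\|\Delta_{s-1}\|+\|\theta-\theta_*\|).$$
Averaging proves the first bound.

By Lemma S2, the eigenvalues of $\bar M_t$ and $H_t/t$ stay in a fixed compact subset of $(0,\infty)$. Therefore, at time $t+1$,
$$t\times(\text{best score of }z)=\operatorname{tr}\{\bar M_t^{-1}A(z)\}+O(\rho_t).\tag{S6}$$

Let $h_t=\log\det M_*-\log\det\bar M_t\ge0$. Concavity, the fact that $M_*$ is an average of the $A(z)$, and (S6) give
$$h_t\le\operatorname{tr}(\bar M_t^{-1}M_*)-d\le\operatorname{tr}(\bar M_t^{-1}A_{t+1})-d+C\rho_t .$$
Since $\bar M_{t+1}=\bar M_t+(A_{t+1}-\bar M_t)/(t+1)$, Taylor's theorem gives
$$h_{t+1}\le h_t-\frac{h_t-C\rho_t}{t+1}+\frac C{t^2}.$$
As $\rho_t\ge1/t$, this implies $(t+1)h_{t+1}\le th_t+C\rho_t$. Strong concavity of $\log\det$ and optimality of $M_*$ give $h_t\ge c\|\bar M_t-M_*\|^2$. Summing proves the second bound. ∎

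Put $\gamma=\tau\kappa$, and let $E$ be the event that $\|\Delta_t\|=O(\sqrt{\log t/t})$. In Steps 1 and 2 we work on $E$, and implied constants may depend on the sample path.

*Step 1: a recursion for the error.* Lemma S3 with $\eta=0$ shows that $\bar M_t$ and $H_t(\hat\theta_t)/t$ both equal $M_*+O(t^{-1/5})$. Consequently the $\mathcal F_{t-1}$-measurable matrix $P_t=tH_t(\hat\theta_{t-1})^{-1}$ equals $M_*^{-1}+O(t^{-1/5})$. By (S4) and Lemma S2, $\|\Delta_t-\Delta_{t-1}\|=O(1/t)$.

For large $t$ both minimizers are interior. Expanding $\nabla L_t(\hat\theta_t)=0$ about $\hat\theta_{t-1}$ gives
$$\Delta_t-\Delta_{t-1}=\frac\tau tP_tg_t\{y_t-\mu(w_t)\}+O(t^{-2}).$$

By Assumption 2, eventually $w_t=\pm u$, and then $\mu(w_t)=F(w_t)$. This equality is what removes the bias. It gives
$$y_t-\mu(w_t)=\varepsilon_t+F(v_t)-F(w_t)=\varepsilon_t-\kappa\dot\mu(u)g_t^\top\Delta_{t-1}+O(\|\Delta_{t-1}\|^2).$$
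Since $\dot\mu(u)g_tg_t^\top=A_t+O(\|\Delta_{t-1}\|)$, we obtain
$$\Delta_t-\Delta_{t-1}=-\frac\gamma tM_*^{-1}A_t\Delta_{t-1}+\frac\tau tP_tg_t\varepsilon_t+O(t^{-8/5}).\tag{S7}$$

*Step 2: averaging over conversations.* The matrices $A_t$ converge only on average. We remove their oscillation by perturbing the state, a standard device (Kushner and Yin, 2003). Define
$$Q_t=M_*^{-1}\bar M_t-I,\qquad f_t=(I+\gamma Q_t)\Delta_t,\qquad\zeta_t=\tau(I+\gamma Q_t)P_tg_t .$$
Then $Q_t=O(t^{-1/5})$ and $Q_t-Q_{t-1}=(M_*^{-1}A_t-I-Q_{t-1})/t$. Substitute this and (S7) into
$$f_t-f_{t-1}=(I+\gamma Q_t)(\Delta_t-\Delta_{t-1})+\gamma(Q_t-Q_{t-1})\Delta_{t-1}.$$
The leading terms containing $A_t$ cancel, leaving $f_t=(1-\gamma/t)f_{t-1}+\zeta_t\varepsilon_t/t+O(t^{-8/5})$. Hence
$$t^\gamma f_t-(t-1)^\gamma f_{t-1}=t^{\gamma-1}\zeta_t\varepsilon_t+O(t^{\gamma-8/5}).\tag{S8}$$
The vector $\zeta_t$ is $\mathcal F_{t-1}$-measurable. By Lemma S2 it is bounded by a deterministic constant on every path.

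*Step 3: proof of (a).* Dividing the admissibility inequality by $(v-u)^2$ and letting $v\to u$ gives $\dot\mu(u)(\gamma-\frac12)\ge\alpha$. So $\gamma>1/2$. By Theorem 2, $\mathbb P(E)=1$, and summing (S8) gives
$$\sqrt Tf_T=T^{1/2-\gamma}\sum_{t_0<t\le T}t^{\gamma-1}\zeta_t\varepsilon_t+o(1)\qquad\text{almost surely}.$$

The normalized summands tend to zero uniformly. Since $\mathbb E(\varepsilon_t^2\mid\mathcal F_{t-1})\to pq=\dot\mu(u)$, their total conditional covariance is
$$T^{1-2\gamma}\sum_{t_0<t\le T}t^{2\gamma-2}\{\tau^2M_*^{-1}A_tM_*^{-1}+o(1)\}\longrightarrow\frac{\tau^2}{2\gamma-1}M_*^{-1}.$$
The limit follows by summation by parts from $\sum_{s\le t}(A_s-M_*)=o(t)$. Lemma S6 and $Q_T\to0$ give the limit law. Log-concave links satisfy the hypotheses by Lemmas 1 and S4, and the bound on $\kappa$ in Lemma 1 gives $1/(2\kappa-1)<1.587$.

*Step 4: proof of (b).* We use an argument of the kind given by Brandière and Duflo (1996). For $\gamma<1/2$, the series
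$$Z_T=T^{1/2-\gamma}\sum_{t>T}t^{\gamma-1}\zeta_t\varepsilon_t$$
converges almost surely. On $E$ we have $t^\gamma f_t\to0$. Summing (S8) over $t>T$ therefore shows that $W_T:=\sqrt Tf_T+Z_T\to0$ almost surely on $E$.

On every path, $I+\gamma Q_t=M_*^{-1}\{(1-\gamma)M_*+\gamma\bar M_t\}$ has a uniformly bounded inverse, so $c\le\|\zeta_t\|\le C$. Also $\mathbb E(\varepsilon_t^2\mid\mathcal F_{t-1})\ge F(R)\{1-F(R)\}>0$. Using Burkholder's inequality for the last bound, we have
$$\mathbb E(Z_T\mid\mathcal F_T)=0,\qquad\mathbb E(\|Z_T\|^2\mid\mathcal F_T)\ge c_1>0,\qquad\mathbb E(\|Z_T\|^4\mid\mathcal F_T)\le C .$$

With $N=\sqrt T\|f_T\|$, the Paley–Zygmund inequality gives
$$\mathbb P(\|W_T\|^2\ge c_1/2\mid\mathcal F_T)\ge\frac{(N^2+c_1)^2}{32(N^4+C)}\ge c_2>0 .$$
Since $\mathbb P(E\mid\mathcal F_T)\to\mathbf 1_E$ in $L^1$, it follows that
$$\mathbb P(E\cap\{\|W_T\|^2\ge c_1/2\})\ge c_2\mathbb P(E)-o(1).$$
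The left side tends to zero, so $\mathbb P(E)=0$. ∎

### S.1.6 Proof of Theorem 4

(a) Let $\eta\le1/2$. Write $\beta_t=e^s\beta^\circ(z_t,\hat\theta_{t-1})$ with $|s|\le\eta$, and $(v_t,w_t)=e^s(v^\circ,w^\circ)$. Identity (S3) holds with $D_{F_t}(v_t,w_t)$ replaced by
$$\tilde D_t=(v_t-w_t)\Big\{F_t(e^{\omega_t}v_t)-\int_0^1\mu\big(w_t+r(v_t-w_t)\big)\,dr\Big\}.$$

Every log-concave link, including $\mu$, has $|vF'(v)|\le|F(v)-\frac12|\le\frac12$ almost everywhere. Hence $|F(e^rv)-F(v)|\le|r|/2$. The braces therefore differ by at most $3\eta/2$ from their value at $(v^\circ,w^\circ)$ with $\omega_t=0$. By Lemma S1,
$$\tilde D_t\ge\frac{\alpha'}2(v_t-w_t)^2-\frac{3\eta}2|v_t-w_t|\ge\frac{\alpha'}4(v_t-w_t)^2-\frac{3\eta^2}{\alpha'}.\tag{S9}$$

Here $\alpha'$ depends only on $R$. The proof of Lemma S1 uses $R$ only as a bound on the logits. So whenever $|v^\circ|,|w^\circ|\le3$, we may replace $\alpha'$ by the absolute constant $\alpha_0$ corresponding to $R=3$.

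Sum (S3) using (S4), (S9) and (S5) with $a=\min(\alpha',\alpha_0)/4$. This gives $\limsup V_T/T\le3\eta^2/\alpha'$ almost surely. By (S2) and Lemma S2, $\limsup\|\Delta_T\|\le C\eta$, with $C$ independent of $\eta$. For $\eta_0$ small enough, this has two consequences.

First, eventually $|v^\circ|,|w^\circ|\le3$. The same summation then gives $\limsup V_T/T\le3\eta^2/\alpha_0$.

Second, Lemma S3 shows that eventually $H_T(\theta)\succeq TM_*/2$ on the segment from $\theta_*$ to $\hat\theta_T$. Thus $V_T\ge T\|\Delta_T\|^2_{M_*}/4$.

Together these give $\limsup\|\Delta_T\|^2_{M_*}\le12\eta^2/\alpha_0$. By the Cauchy–Schwarz inequality and Lemma S7,
$$\Big|\frac{\hat\theta_T^\top z}{\theta_*^\top z}-1\Big|=|\bar z^\top\Delta_T|\le\sqrt{d/\psi(u)}\,\|\Delta_T\|_{M_*},$$
which proves (a).

(b) Let the pool consist of the vertices $\{1\}\times\{\pm1\}^{d-1}$ and the point $z_0=(1,\frac12\sqrt{d-1},0,\dots,0)$. Take $\theta_*=(1,0,\dots,0)$, the logistic link, the panel $[1,4]$, and $\Theta$ the ball of radius $2$. Lemma S7 shows that $M_*=\psi(u)I$.

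By the proof of (a), Lemma S3 and (S6), the rescaled best score of $z$ is eventually $\|z\|^2+O(\sqrt\eta)$. The vertices have $\|z\|^2=d>\|z_0\|^2$. So for small $\eta$, $z_0$ is queried only finitely often.

Put $\theta'=(1,\eta/2,0,\dots,0)$. Set $\omega_t=\log(\theta'^\top z_t)$ at the vertices and $\omega_t=0$ at $z_0$, so that $|\omega_t|\le\eta$. Responses at the vertices then follow the BTL model with parameter $\theta'$, which satisfies Assumption 2 there.

Repeat the proof of Theorem 2 with $\theta'$ in place of $\theta_*$. The queries to $z_0$ add only a finite amount to $V_T$, so $\hat\theta_T\to\theta'$. The limiting relative error at $z_0$ is $\sqrt{d-1}\,\eta/4$.

(c) Take the pool $\{(1,0),(0,1)\}$, the panel $\{e^{j\eta}:|j|\le J\}$ for any integer $J\ge1$, and the parameters $(u,ue^{\eta/2})$ and $(u,ue^{3\eta/4})$. Use the logistic link on the first conversation.

On the second conversation, a given teacher faces arguments $uy$ and $uy'$ in the two instances, where $y=e^s$, $y'=e^{s+\eta/4}$ and $|s|\ge\eta/2$. We need calibrated log-concave links that take equal values at these two points.

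For $y>0$, the calibrated Laplace and uniform links are
$$F_L(uy)=\tfrac12+\chi(y)/u,\qquad F_U(uy)=\min\{1,\tfrac12+y/u\},\qquad\text{where }\chi(y)=\tfrac u2(1-e^{-\lambda uy}).$$
Calibrated densities proportional to $\exp(-|v/c_k|^k)$, $1\le k\le\infty$, join them continuously. So every value between $F_L(uy)$ and $F_U(uy)$ is attained at $uy$ by a calibrated log-concave link.

Let $\varphi(s)=s-\log\chi(e^s)$. Then $\varphi(0)=0$ and $\varphi'(s)=1-r/(e^r-1)$ with $r=\lambda ue^s$. This derivative is always positive. For $s\ge-\frac14$ we have $r>1.39$, and the derivative exceeds $\frac12$. Hence $\varphi(s)\ge\eta/4$ for $s\ge\eta/2$, and $\varphi(s)\le-\eta/4$ for $s\le-\eta/2$.

If $s\ge\eta/2$, then $\chi(y)\le\chi(y')\le y$, so the value $F_L(uy')$ is attainable at $uy$. If $s\le-\eta/2$, then $y'\le\chi(y)\le\chi(y')$, so the value $F_L(uy)$ is attainable at $uy'$. In both cases the response probabilities can be matched. ∎

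## S.2 Supporting Lemmas

**Lemma S4** (see Bagnoli and Bergstrom, 2005). *A log-concave density has a log-concave survival function.* We also use two elementary consequences of concavity. Such a density is locally Lipschitz in the interior of its support. If it is symmetric, it is nonincreasing on $[0,\infty)$.

**Lemma S5** (Hoeffding's lemma with Ville's inequality). *Let $\varepsilon_t$ be martingale differences whose conditional ranges have length at most one, and let $k_t$ be predictable. For $s>0$, with probability at least $1-\delta$,*
$$\sum_{t\le T}k_t\varepsilon_t\le\frac s8\sum_{t\le T}k_t^2+\frac1s\log\frac1\delta\qquad\text{for all }T.$$

**Lemma S6** (Hall and Heyde, 1980, Corollary 3.1, with the Cramér–Wold device). *Let $X_{T,t}$, $t\le T$, be vector martingale differences for a fixed filtration, with $\|X_{T,t}\|\le c_T$ for constants $c_T\to0$. If $\sum_t\mathbb E(X_{T,t}X_{T,t}^\top\mid\mathcal F_{t-1})$ converges in probability to a constant matrix $\Sigma$, then $\sum_tX_{T,t}\xrightarrow{d}N(0,\Sigma)$.*

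**Lemma S7** (Kiefer and Wolfowitz, 1960). *A positive definite $M$ in the convex hull of $\{A(z):z\in\mathcal Z\}$ maximizes the determinant over that hull if and only if $\operatorname{tr}\{M^{-1}A(z)\}\le d$ for every $z\in\mathcal Z$.*
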